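# Least squares estimation for multi-regime threshold Ornstein–Uhlenbeck processes: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Han and Zhang (2024) that the least squares estimators of the drift of a multi-regime threshold Ornstein–Uhlenbeck process are strongly consistent and asymptotically normal. For $n$ observations with mesh $h$ and any starting point, strong consistency holds whenever $h\to0$ and $nh\to\infty$. Asymptotic normality holds if also $nh^2\to0$, which is slightly weaker than their condition. One integral dominates all discretization errors, and an elementary supermartingale controls the threshold crossings. The only other tools are the ergodic theorem in continuous time and textbook facts about Brownian motion and martingales.

## 1 Introduction

Fix a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\mathbb P)$ satisfying the usual conditions and carrying an $\{\mathcal F_t\}$-Brownian motion $W$. Known thresholds $-\infty=\theta_0<\theta_1<\dots<\theta_m=\infty$ cut the real line into $m$ regimes, with indicators $I_j(y)=I_{\{\theta_{j-1}\le y<\theta_j\}}$. The threshold Ornstein–Uhlenbeck (OU) process is the strong solution of

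$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad X_0=x,\qquad b(y)=\sum_{j=1}^m(\beta_j-\alpha_jy)I_j(y).\tag{1.1}
$$

Here $x,\alpha_j,\beta_j\in\mathbb R$ and $\sigma,\alpha_1,\alpha_m>0$. For existence and uniqueness, see Leobacher and Szölgyenyi (2016). We study the least squares estimators (LSEs) of $\alpha_j$ and $\beta_j$, computed either from the path on $[0,T]$ or from its values at $t_k=kh$, $0\le k\le n$. Our aim is a simple proof of the main result of Han and Zhang (2024), their Theorem 4 on discrete observations. Their Theorems 1–3 are proved along the way.

Drift estimation for threshold diffusions has been approached in several ways. Su and Chan (2015) use a quasi-likelihood for continuous observations and apply it to interest rates. Hu and Xi (2022) use generalized moments at a fixed mesh. The work closest to that of Han and Zhang is Mazzonetto and Pigato (2024), who treat the same estimators and also let $\sigma$ depend on the regime. For discrete observations of the stationary process, they prove consistency in probability, and asymptotic normality when $nh^2\to0$. Their analysis uses bounds on OU hitting times and discretizations of local time. Mazzonetto and Nieto (2024) obtain results of the same type for threshold CKLS processes.

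Han and Zhang assert almost sure convergence from a fixed starting point, however slowly $h\to0$ and $nh\to\infty$. Their proof expands each estimator into several remainders and splits every regime into three zones. It also relies on two pathwise bounds that do not hold (Remark 3), and we know of no earlier complete proof of the almost sure assertion. We use none of their intermediate results.

Our argument rests on one observation. Between two visits of $X$ to the same level, the Brownian increment exactly cancels the integrated drift. Since $e^{-|W_t|-t/2}$ is a supermartingale, this gives an exponential bound on the number of visits that are at least $h$ apart. That bound serves both the almost sure limit and the normal limit. We need no local times, transition densities, hitting time distributions, moment bounds for $X_t$, or reduction to the stationary case.

Section 2 fixes notation and recalls the classical tools. Section 3 treats continuous sampling, and Section 4 proves the main theorem on discrete sampling. Section 5 comments on the scope of the argument.

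## 2 Preliminaries

We write $\Rightarrow$ for convergence in distribution, and $|\cdot|$ for the Euclidean norm and the associated operator norm. The statement "$\xi_n=\mathcal O(r_n)$ a.s." means that $\limsup_n|\xi_n|/r_n<\infty$ almost surely.

Let $\pi$ be the probability density proportional to $\exp\big(2\sigma^{-2}\int_0^yb(z)\,\mathrm dz\big)$. It is positive and has Gaussian tails, because $\alpha_1,\alpha_m>0$. So the speed measure of $X$ is finite, and its scale density $1/\pi$ is not integrable at either infinity. These are the hypotheses of the classical ergodic theorem for scalar diffusions (Kutoyants, 2004, Theorem 1.16; Rogers and Williams, 2000, Section V.53), which reads as follows.

**Proposition 1.** *For every starting point and every Borel function $f$ with $\int|f|\pi\,\mathrm dy<\infty$,*

$$
\lim_{T\to\infty}\frac1T\int_0^Tf(X_t)\,\mathrm dt=\int_{\mathbb R}f(y)\pi(y)\,\mathrm dy\quad a.s.
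$$

In particular, $X$ spends infinite time on both sides of any given level, so it visits that level at arbitrarily large times. We also need three standard facts about martingales.

**Proposition 2.** *Let $M,M^1,M^2,\dots$ be real continuous local martingales starting at $0$, and let $v>0$ be a constant.*

1. *If $\langle M\rangle_T/T\to v$ a.s. as $T\to\infty$, then $M_T/T\to0$ a.s.*
2. *For all $T,\varepsilon>0$, we have $\mathbb P(|M_T|\ge\varepsilon,\ \langle M\rangle_T\le v)\le2e^{-\varepsilon^2/(2v)}$.*
3. *If the times $T_n$ are deterministic and $\langle M^n\rangle_{T_n}\to v$ in probability, then $M^n_{T_n}\Rightarrow\mathcal N(0,v)$.*

**Remark 1.** Part (1) follows by writing $M$ as a time-changed Brownian motion (Revuz and Yor, 1999, Theorem V.1.6). Part (2) is Markov's inequality for the supermartingales $\exp(\lambda M-\lambda^2\langle M\rangle/2)$ with $\lambda=\pm\varepsilon/v$. For (3), stop $M^n$ when its bracket reaches $v+1$, which changes $M^n_{T_n}$ with probability tending to zero. Then $\exp(\mathrm iuM^n+u^2\langle M^n\rangle/2)$ is a bounded martingale of mean one, and bounded convergence gives $\mathbb E\exp(\mathrm iuM^n_{T_n})\to e^{-u^2v/2}$.

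There are two estimation problems. We treat them together by writing $b=\varphi^\top\gamma$, where $\gamma$ is the unknown parameter vector.

* **Case I** (all $\beta_j$ are known to be $0$). Take $\gamma=(\alpha_1,\dots,\alpha_m)^\top$ and $\varphi(y)=(-yI_1(y),\dots,-yI_m(y))^\top$.
* **Case II** (all $\alpha_j,\beta_j$ are unknown). Take $\gamma=(\alpha_1,\beta_1,\dots,\alpha_m,\beta_m)^\top$ and $\varphi(y)=(-yI_1(y),I_1(y),\dots,-yI_m(y),I_m(y))^\top$.

In both cases,

$$
|\varphi(y)|\le1+|y|,\qquad\text{and}\qquad|\varphi(y)-\varphi(z)|=|y-z|\ \text{ if $y,z$ lie in the same regime.}\tag{2.1}
$$

The matrix $\Gamma=\int\varphi\varphi^\top\pi\,\mathrm dy$ is positive definite, since $\pi>0$ and a nonzero affine function has at most one zero. Put

$$
P_i=\int I_i\pi\,\mathrm dy,\qquad K_i=\int yI_i\pi\,\mathrm dy,\qquad R_i=\int y^2I_i\pi\,\mathrm dy.
$$

The regimes are disjoint, so $\sigma^2\Gamma^{-1}$ is block diagonal. Its $i$th block is $\sigma^2/R_i$ in Case I. In Case II it is

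$$
\sigma^2\begin{pmatrix}R_i&-K_i\\-K_i&P_i\end{pmatrix}^{-1}=\frac{\sigma^2}{P_iR_i-K_i^2}\begin{pmatrix}P_i&K_i\\K_i&R_i\end{pmatrix}.\tag{2.2}
$$

These are the limiting covariances stated by Han and Zhang.

## 3 The LSE under continuous sampling

The LSE minimizes $\int_0^T(g^\top\varphi(X_t))^2\,\mathrm dt-2\int_0^Tg^\top\varphi(X_t)\,\mathrm dX_t$ over $g$. It equals

$$
\hat\gamma_T=A_T^{-1}\,\frac1T\int_0^T\varphi(X_t)\,\mathrm dX_t,\qquad A_T=\frac1T\int_0^T\varphi(X_t)\varphi(X_t)^\top\mathrm dt.
$$

Here and in Section 4, the estimator is set to $0$ if the matrix is singular. The proofs show that, almost surely, this does not happen for large samples. The following theorem and its proof are standard (see Kutoyants, 2004; Mazzonetto and Pigato, 2024).

**Theorem 1.** *In Cases I and II, the following hold as $T\to\infty$.*

1. *$\hat\gamma_T\to\gamma$ almost surely.*
2. *$\sqrt T(\hat\gamma_T-\gamma)\Rightarrow\mathcal N(0,\sigma^2\Gamma^{-1})$.*

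**Proof of Theorem 1.** Let $M_T=\int_0^T\varphi(X_t)\,\mathrm dW_t$. By (1.1), $A_T(\hat\gamma_T-\gamma)=\sigma M_T/T$ whenever $A_T$ is invertible. For every vector $u$ we have $\langle u^\top M\rangle_T=Tu^\top A_Tu$. Propositions 1 and 2(1) therefore give

$$
A_T\to\Gamma\quad\text{and}\quad M_T/T\to0\quad a.s.,\tag{3.1}
$$

which proves (1). Proposition 2(3), along any sequence $T_n\to\infty$, and the Cramér–Wold device give $M_T/\sqrt T\Rightarrow\mathcal N(0,\Gamma)$. Slutsky's theorem then proves (2). $\square$

## 4 The LSE under discrete sampling

Now $X$ is observed at the times $t_k=kh$, where $h=h_n>0$ is deterministic. We consider two conditions on the mesh.

**Hypothesis 1.** The mesh $h$ tends to zero and the horizon $T=nh$ tends to infinity.

**Hypothesis 2.** The product $nh^2$ tends to zero.

In place of Hypothesis 2, Han and Zhang assume $nh^2\log\log(1/h)\to0$, which is stronger.

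The LSE minimizes the contrast $\sum_{k=0}^{n-1}|X_{t_{k+1}}-X_{t_k}-h\,g^\top\varphi(X_{t_k})|^2$ over $g$. Let $Y_t=X_{t_k}$ for $t_k\le t<t_{k+1}$. In terms of this step process, the minimizer is

$$
\tilde\gamma_n=\tilde A_n^{-1}\,\frac1T\int_0^T\varphi(Y_t)\,\mathrm dX_t,\qquad\tilde A_n=\frac1T\int_0^T\varphi(Y_t)\varphi(Y_t)^\top\mathrm dt.\tag{4.1}
$$

Its coordinates are the estimators $\hat\alpha_{i,n}$ and $\hat\beta_{i,n}$ of Han and Zhang, who minimize the same contrast.

**Theorem 2.** *In Cases I and II, and for every starting point $x$, the following hold as $n\to\infty$.*

1. *Under Hypothesis 1, $\tilde\gamma_n\to\gamma$ almost surely.*
2. *Under Hypotheses 1 and 2, $\sqrt{nh}\,(\tilde\gamma_n-\gamma)\Rightarrow\mathcal N(0,\sigma^2\Gamma^{-1})$. In particular, estimators from different regimes are asymptotically independent, and in Case II the pair $\sqrt{nh}\,(\hat\alpha_{i,n}-\alpha_i,\hat\beta_{i,n}-\beta_i)$ has a centered normal limit with covariance matrix (2.2).*

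**Proof of Theorem 2.** Assume Hypothesis 1, and take $n\ge3$ so large that $h\le1\le T$.

*Step 1: threshold crossings.* Let $S_n$ be the Lebesgue measure of the set of $t\in[0,T]$ for which $X_t$ and $Y_t$ lie in different regimes. We claim that

$$
S_n=\mathcal O\big(\sqrt h\,(T+\log n)\big)\quad a.s.\tag{4.2}
$$

For each such $t$, the path visits a finite threshold during $[t-h,t]$. It is therefore enough to fix one finite threshold $\theta$ and bound the measure of the times $t\le T$ that follow a visit to $\theta$ by at most $h$. Define the almost surely finite stopping times

$$
\tau_0=\inf\{t\ge0:X_t=\theta\},\qquad\tau_{j+1}=\inf\{t\ge\tau_j+h:X_t=\theta\},
$$

and the increasing process

$$
U_t=\int_0^t\Big(\frac12+\frac{|b(X_s)|}{\sigma}\Big)\mathrm ds.
$$

Fix $j$. In the filtration $\{\mathcal F_{\tau_j+s}\}_{s\ge0}$, the process $B_s=W_{\tau_j+s}-W_{\tau_j}$ is a Brownian motion and $\rho=\tau_{j+1}-\tau_j\ge h$ is a stopping time. The process

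$$
Z_s=e^{-|B_s|-s/2}=\min\{e^{B_s-s/2},\,e^{-B_s-s/2}\}
$$

is the minimum of two positive martingales, hence a positive supermartingale.

Since $X_{\tau_{j+1}}=X_{\tau_j}$, Eq. (1.1) gives $\sigma B_\rho=-\int_{\tau_j}^{\tau_{j+1}}b(X_s)\,\mathrm ds$. Thus $|B_\rho|+\rho/2\le U_{\tau_{j+1}}-U_{\tau_j}$. By optional stopping, and then by Jensen's inequality with the exponent $\sqrt h\le1$,

$$
\mathbb E\big[e^{-(U_{\tau_{j+1}}-U_{\tau_j})}\mid\mathcal F_{\tau_j}\big]\le\mathbb E[Z_\rho\mid\mathcal F_{\tau_j}]\le\mathbb E[Z_h\mid\mathcal F_{\tau_j}]\le\mathbb Ee^{-\sqrt h|W_1|}\le e^{-c\sqrt h},
$$

where $c=-\log\mathbb Ee^{-|W_1|}>0$. Iterating over $j$ yields

$$
\mathbb Ee^{-U_{\tau_N}}\le e^{-cN\sqrt h}\qquad\text{for every integer }N\ge0.\tag{4.3}
$$

Put $a=1+\sigma^{-1}\int|b|\pi\,\mathrm dy$ and $N=\lceil(aT+2\log n)/(c\sqrt h)\rceil$. By (4.3) and Markov's inequality, $\mathbb P(U_{\tau_N}\le aT)\le n^{-2}$. By Proposition 1, $U_T/T\to a-\frac12$ a.s. So the Borel–Cantelli lemma shows that, almost surely for all large $n$, we have $U_T<aT<U_{\tau_N}$ and hence $T<\tau_N$.

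In that event every visit to $\theta$ up to time $T$ lies in some $[\tau_j,\tau_j+h]$ with $j<N$. The times we are measuring are then covered by the $N$ intervals $[\tau_j,\tau_j+2h]$. Their total length is $2hN=\mathcal O(\sqrt h\,(T+\log n))$, which proves (4.2).

*Step 2: increments.* We claim that

$$
V_n:=\frac1T\int_0^T|X_t-Y_t|^2\,\mathrm dt=\mathcal O(h)\quad a.s.\tag{4.4}
$$

Eq. (1.1) and the Cauchy–Schwarz inequality give

$$
V_n\le\frac{2h^2}T\int_0^Tb(X_t)^2\,\mathrm dt+\frac{2\sigma^2h}n\sum_{k=0}^{n-1}\eta_k,\qquad\eta_k=\frac1{h^2}\int_{t_k}^{t_{k+1}}(W_t-W_{t_k})^2\,\mathrm dt.
$$

The first term is $\mathcal O(h^2)$ a.s. by Proposition 1. For each $n$, the $\eta_k$ are independent copies of $\int_0^1W_s^2\,\mathrm ds$, and Jensen's inequality gives $\mathbb Ee^{\eta_k/4}\le\int_0^1\mathbb Ee^{W_s^2/4}\,\mathrm ds\le\sqrt2$. Hence $\mathbb P(\sum_k\eta_k>4n)\le(\sqrt2/e)^n$, and the Borel–Cantelli lemma proves (4.4).

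*Step 3: one bound for all errors.* Set

$$
D_n=\frac1T\int_0^T\big(|\varphi(X_t)|+|\varphi(Y_t)|\big)\,|\varphi(X_t)-\varphi(Y_t)|\,\mathrm dt.
$$

If $X_t$ and $Y_t$ lie in the same regime, (2.1) bounds the integrand by $2(1+|X_t|)|X_t-Y_t|+|X_t-Y_t|^2$. Otherwise some threshold $\theta$ lies between them, so $|X_t|$ and $|Y_t|$ are at most $|\theta|+|X_t-Y_t|$. The integrand is then at most $C(1+|X_t-Y_t|^2)$, where $C\ge1$ depends only on the thresholds. By the Cauchy–Schwarz inequality,

$$
D_n\le2\Big(\frac1T\int_0^T(1+|X_t|)^2\,\mathrm dt\Big)^{1/2}V_n^{1/2}+CV_n+\frac{CS_n}T.
$$

Proposition 1, (4.2), (4.4) and the identity $\sqrt h/T=1/\sqrt{nT}$ now give

$$
D_n=\mathcal O\Big(\sqrt h+\frac{\log n}{\sqrt{nT}}\Big)\quad a.s.\tag{4.5}
$$

In particular, $D_n\to0$ a.s.

*Step 4: strong consistency.* Since $|pp^\top-qq^\top|\le(|p|+|q|)|p-q|$ for vectors $p$ and $q$, we have $|\tilde A_n-A_T|\le D_n$. So $\tilde A_n\to\Gamma$ a.s. by (3.1). Substituting (1.1) into (4.1) gives, for all large $n$,

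$$
\tilde A_n(\tilde\gamma_n-\gamma)=H_n+\sigma\tilde M_n/T,\tag{4.6}
$$

where

$$
H_n=\frac1T\int_0^T\varphi(Y_t)\big(\varphi(X_t)-\varphi(Y_t)\big)^\top\gamma\,\mathrm dt,\qquad\tilde M_n=\int_0^T\varphi(Y_t)\,\mathrm dW_t.
$$

We have $|H_n|\le|\gamma|D_n\to0$ and $M_T/T\to0$ almost surely. It remains to show that

$$
G_n:=\frac{\tilde M_n-M_T}T=\frac1T\int_0^T\big(\varphi(Y_t)-\varphi(X_t)\big)\,\mathrm dW_t\to0\quad a.s.
$$

Each coordinate $G_n^{(l)}$ is the value at time $T$ of a continuous local martingale whose bracket at that time is at most $D_n/T$. By Proposition 2(2), for every $\varepsilon>0$,

$$
\mathbb P\big(|G_n^{(l)}|\ge\varepsilon,\ D_n/T\le n^{-1/3}\big)\le2\exp(-\varepsilon^2n^{1/3}/2),
$$

and this is summable in $n$. Since $T\ge1$ and $\sqrt h/T\le n^{-1/2}$, Eq. (4.5) gives $D_n/T=\mathcal O(n^{-1/2}\log n)$ a.s. Thus, almost surely, $D_n/T\le n^{-1/3}$ for all large $n$. The Borel–Cantelli lemma gives $G_n\to0$ a.s., which proves (1).

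*Step 5: asymptotic normality.* Under Hypothesis 2, Eq. (4.5) yields

$$
\sqrt T\,|H_n|\le|\gamma|\sqrt T\,D_n=\mathcal O\Big(\sqrt{nh^2}+\frac{\log n}{\sqrt n}\Big)\to0\quad a.s.
$$

For every vector $u\ne0$, the stochastic integral $u^\top\tilde M_n/\sqrt T$ has bracket $u^\top\tilde A_nu$, which tends to $u^\top\Gamma u$ a.s. Proposition 2(3) and the Cramér–Wold device give $\tilde M_n/\sqrt T\Rightarrow\mathcal N(0,\Gamma)$. Multiplying (4.6) by $\sqrt T\tilde A_n^{-1}$ and applying Slutsky's theorem proves (2). $\square$

**Remark 2.** Two ingredients have antecedents. First, the separation of a Lipschitz error from the time spent on the wrong side of a discontinuity is familiar from the analysis of Euler schemes (Leobacher and Szölgyenyi, 2018), and the three zones of Han and Zhang serve the same purpose. For the Euler scheme on a fixed interval, Müller-Gronbach and Yaroslavtseva (2020) show that the analogue of $S_n$ is $\mathcal O(\sqrt h)$ in every $L^p$, using local times and an induction on $p$. Second, covering a level set by intervals that start at successive return times is a classical way to compute its box dimension (see Bertoin, 1999, Chapter 5). What we add is inequality (4.3), which compares the number of these intervals directly with the ergodic integral $U$.

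**Remark 3.** The proofs of Theorems 3 and 4 in the arXiv version of Han and Zhang (2024) use $\sup_{t\ge0}|X_t|<\infty$. This fails because $X$ visits every level. They also bound the increments over all $n$ sampling intervals simultaneously by $\mathcal O(\sqrt{h\log\log(1/h)})$. However, the largest of $n\ge1/h$ independent Brownian increments has order $\sqrt{h\log n}$. Finally, they apply almost sure limit theorems for a fixed process to grids that change with $n$. Steps 1–4 replace these arguments, and show that the theorems are correct as stated.

## 5 Discussion

Both parts of Theorem 2 follow from the single estimate (4.5). The ergodic theorem is applied only to the continuous path, which does not depend on the grid. Every exceptional event that does depend on the grid has a probability summable in $n$. For this reason strong consistency requires no rate in Hypothesis 1.

The assumption $\alpha_1,\alpha_m>0$ was used only to obtain Proposition 1 and $\int y^2\pi\,\mathrm dy<\infty$. The proof is therefore unchanged if $\alpha_1>0$ is replaced by $\alpha_1=0<\beta_1$, or $\alpha_m>0$ by $\alpha_m=0>\beta_m$, since the corresponding tail of $\pi$ is then exponential. We have not considered the estimation of the diffusion coefficient or of the thresholds.

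## References

Bertoin, J. (1999). Subordinators: examples and applications. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1997)*, Lecture Notes in Mathematics 1717. Springer.

Han, Y., Zhang, D. (2024). Statistical inference for multi-regime threshold Ornstein–Uhlenbeck processes. arXiv:2403.18255.

Hu, Y., Xi, Y. (2022). Parameter estimation for threshold Ornstein–Uhlenbeck processes from discrete observations. *J. Comput. Appl. Math.* 411. arXiv:2011.10793.

Kutoyants, Yu. A. (2004). *Statistical Inference for Ergodic Diffusion Processes*. Springer.

Leobacher, G., Szölgyenyi, M. (2016). A numerical method for SDEs with discontinuous drift. *BIT Numer. Math.* 56, 151–162.

Leobacher, G., Szölgyenyi, M. (2018). Convergence of the Euler–Maruyama method for multidimensional SDEs with discontinuous drift and degenerate diffusion coefficient. *Numer. Math.* 138, 219–239.

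Mazzonetto, S., Nieto, B. (2024). Parameters estimation of a threshold CKLS process from continuous and discrete observations. Preprint hal-04524431.

Mazzonetto, S., Pigato, P. (2024). Drift estimation of the threshold Ornstein–Uhlenbeck process from continuous and discrete observations. *Statist. Sinica* 34, 313–336. arXiv:2008.12653.

Müller-Gronbach, T., Yaroslavtseva, L. (2020). On the performance of the Euler–Maruyama scheme for SDEs with discontinuous drift coefficient. *Ann. Inst. Henri Poincaré Probab. Stat.* 56, 1162–1178. arXiv:1809.08423.

Revuz, D., Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Rogers, L. C. G., Williams, D. (2000). *Diffusions, Markov Processes and Martingales, Vol. 2: Itô Calculus*, 2nd ed. Cambridge University Press.

Su, F., Chan, K.-S. (2015). Quasi-likelihood estimation of a threshold diffusion process. *J. Econometrics* 189, 473–484.
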